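# Dense neural networks under arbitrary learning rules: the phase diagram of one-step supervised generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of $N$ binary neurons with interactions of order at most $P$, without hidden units or self-couplings. They are trained by an arbitrary rule on $M$ labelled noisy examples of each of $K$ random archetypes. We ask whether one parallel update maps a fresh example to the best available estimate of its archetype. For loads $N^{\Omega(1)}\le K\le \exp(N^{o(1)})$ we find the threshold, to leading order in $\ln K$, for all $P$, all $M$ and all example qualities. The dataset enters through one explicit number $s$, and
$$\ln K_c=\min_{0<t\le1}\Big\{\frac{st}{1+t}-(P-1)\ln t\Big\}.$$
Below this load a Hebbian network asymptotically attains the Bayes-optimal magnetization. Above it, every choice of couplings attains a vanishing fraction of that value. In particular, the order needed to reach the information-theoretic limit in one step is $(\frac12+o(1))\ln K$. On the technical side, we restrict an arbitrary post-synaptic potential to a random line inside the solid cube, bound a high derivative where the example does not yet identify its class, and extrapolate by Gauss–Hermite quadrature.

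## 1 Introduction

Dense associative networks, whose neurons interact in groups of $P$, store on the order of $N^{P-1}$ patterns [2, 3, 4]. Agliari et al. [1] studied them as learning machines: a teacher sorts noisy examples into classes, and Hebb's rule is applied to the class means. They derived replica-symmetric phase diagrams and obtained a dataset threshold from one update started at the archetype. On image datasets they observed that one step suffices and that accuracy grows with $P$ up to a plateau.

The purpose of such diagrams, as explained in [1], is to choose the smallest adequate architecture and to recognize when training cannot succeed. A diagram for one prescription does not settle either point, since another algorithm might find better couplings. Stability of the archetype also does not imply that a new example is recognized. We therefore ask: *for which $N,K,M,P$ and example quality does any learning rule produce a network that recognizes a fresh example in one step?*

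Earlier answers concern the extreme cases. Counting parameters limits the load of any rule to roughly $N^{P-1}$ [5], but this bound ignores the noise. Exponential networks, in which the order is effectively unlimited, were studied for storage in [6, 7] and, through a signal-to-noise analysis, for learning from examples in [8]. For $P=2$, the replica calculation of Wong and Sherrington [9] indicates that Hebb's rule optimizes the first step when cues are very noisy.

We give the full trade-off, to leading order in $\ln K$, for random archetypes and $N^{\Omega(1)}\le K\le\exp(N^{o(1)})$. Hebb's rule, applied to posterior means, is optimal among all rules at every order. The threshold improves with $P$ until $P\sim\frac12\ln K$, where it meets the information-theoretic limit. Counting alone would require only $P\gtrsim\ln K/\ln N$, which is a constant at polynomial load.

The difficult half is the impossibility statement. A neuron computes the sign of an arbitrary polynomial, which may have far more coefficients than there are classes. The threshold is the one suggested by the low-degree likelihood ratio [10]. That method, however, controls moments of a polynomial rather than its sign, and thresholded polynomials can beat its predictions [11]. The closest lower bounds for signs are those of Diakonikolas, Kane, Liu and Pittas [11], for a different problem with Gaussian inputs. We share their idea of controlling derivatives along a hidden direction. Here the inputs are binary and the degree must be located up to a factor $1+o(1)$, which our extrapolation argument achieves.

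We also need a random restriction lemma. Lemmas of this kind were proved on the cube in [13] and, with polynomial dependence on the degree, in Gaussian space in [12]. We derive the version we need from the recent Gotsman–Linial bound [14] and the random grouping of variables used by Peres [15].

The paper is organized as follows. Sec. 2 defines the model. Sec. 3 states the phase diagram and its consequences for the order and the dataset size, and Sec. 4 discusses what remains open. The proofs are in the Appendices.

## 2 Dense neural networks in the supervised setting

We use the data model of [1], allowing the test example to have its own quality.

**Definition 1 (Dataset).** The archetypes $\xi^1,\dots,\xi^K\in\{\pm1\}^N$ are independent and uniform. The labelled dataset consists of the examples $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$, $a=1,\dots,M$, where the $\chi$'s are independent signs of mean $r\in(0,1]$. The test example is $x_i=\xi_i^\nu\tilde\chi_i$, where the class $\nu$ is uniform and the $\tilde\chi_i$ are fresh independent signs of mean $\tilde r\in(0,1]$. We write $\rho=(1-r^2)/(Mr^2)$.

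Generalization corresponds to $\tilde r=r$. The classical storage problem with a noisy cue corresponds to $r=M=1$.

**Definition 2 (Network).** A network of order at most $P$, with $P\ge2$, has post-synaptic potentials
$$h_i(x)=\sum_{S\subseteq[N]\setminus\{i\},\ |S|\le P-1}J_{i,S}\,x_S,\qquad x_S=\prod_{j\in S}x_j .$$
One update gives $\sigma_i=\operatorname{sign}h_i(x)$, with $\operatorname{sign}0=1$. A *learning rule* is any map from labelled datasets to real couplings $J$.

The couplings need not be symmetric, local, bounded or efficiently computable. Our impossibility result also covers randomized rules and thermal noise in the update, by conditioning on the extra randomness.

**Definition 3 (Observables).** Let $\bar\xi_i^\mu=\mathbb E[\xi_i^\mu\mid\eta]$ and $q=\mathbb E(\bar\xi_i^\mu)^2$. The magnetization, the Bayes magnetization and the signal strength are
$$m=\mathbb E\,\frac1N\sum_i\xi_i^\nu\sigma_i,\qquad m_*=\mathbb E|\bar\xi_i^\mu|,\qquad s=N\tilde r^{\,2}q .$$

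Set $\Sigma_i^\mu=\sum_a\eta_i^{\mu,a}$, so that $\bar\xi=\tanh(\Sigma\operatorname{artanh}r)$, with $\bar\xi=\xi$ when $r=1$. We use the normalized patterns
$$y_i^\mu=\bar\xi_i^\mu/\sqrt q,\qquad \hat y_i^\mu=\Sigma_i^\mu/\sqrt{\mathbb E\Sigma^2},$$
and we put $v^\mu=y^\mu/\sqrt N$ and $\theta=\sqrt s$.

**Remark 1.** Given $\eta$ and $\nu$, the pairs $(\xi_i^\nu,x_i)$ are independent over $i$, and $x$ has mean $\theta v^\nu$. Since $\sigma_i$ does not depend on $x_i$,
$$m=\frac{\sqrt q}{N}\sum_i\mathbb E[y_i^\nu\sigma_i]\le m_* .\tag{1}$$
The value $m_*$ is what an observer who is told the class obtains by a majority vote over its examples.

**Definition 4 (Hebbian networks).** For $\varphi=y$ or $\varphi=\hat y$, the Hebbian network of order $P$ on $\varphi$ has $J_{i,S}=\sum_\mu\varphi_i^\mu\varphi_S^\mu$ for $|S|=P-1$, and no other couplings.

Up to normalization, $\varphi=\hat y$ gives the supervised network of [1]. We allow both parities of $P$.

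## 3 Analytical findings

**Definition 5.** For real $d,s>0$ let
$$\Psi(d,s)=\min_{0<t\le1}\Big\{\frac{st}{1+t}-d\ln t\Big\}.$$

This function is nondecreasing in both arguments and homogeneous of degree one. If $d\ge s/4$, then $\Psi=s/2$. If $d\le s/4$, the minimizer $t=t_d$ satisfies
$$st=d(1+t)^2\le4d,\qquad \Psi(d,s)=d(1+t-\ln t)\ge\max\Big\{2d,\ d\ln\frac{s}{4d}\Big\}.\tag{2}$$

**Theorem 1 (Phase diagram).** *Fix $\varepsilon\in(0,1)$. Let $N\to\infty$, and let $K,M,r,\tilde r,P$ depend on $N$ in any way such that*
$$N^\varepsilon\le K\le\exp(N^{\varepsilon/1000}).\tag{3}$$

1. *If $\ln K\le(1-\varepsilon)\Psi(P-1,s)$, the Hebbian network on $y$ of a suitable order $P'\le P$ has $m/m_*\to1$.*
2. *If $\ln K\ge(1+\varepsilon)\Psi(P-1,s)$, then $m/m_*\to0$, uniformly over all learning rules for networks of order at most $P$.*

### 3.1 Below the critical load

Part 1 follows from a statement that covers both Hebbian networks. Put $s_y=s$ and $s_{\hat y}=N\tilde r^{\,2}/(1+\rho)$.

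**Proposition 1.** *Fix $\varepsilon\in(0,1)$ and $\varphi\in\{y,\hat y\}$. Suppose that $K\to\infty$, $\ln K\le\sqrt N$ and $\ln K\le(1-\varepsilon)\Psi(P-1,s_\varphi)$. Then the Hebbian network on $\varphi$ of a suitable order $P'\le P$ has $m/m_*\to1$.*

The proof is in Appendix A.

### 3.2 Above the critical load

Let $\mathbb E_b$ denote the average over independent signs with mean vector $b$. The next result says that, above the threshold, every possible neuron responds to most classes as it responds to pure noise.

**Proposition 2.** *Assume (3). Let $d\ge1$ be an integer with $4d\le s\le N^{1-\varepsilon/4}$ and $\ln K\ge(1+\varepsilon)\Psi(d,s)$. With probability $1-o(1)$ over the dataset,*
$$\sup_{\deg f\le d}\ \frac1K\sum_{\mu=1}^K\big|\mathbb E_{\theta v^\mu}\operatorname{sign}f-\mathbb E_0\operatorname{sign}f\big|=o(1).$$

The proof, in Appendix B, increases the signal amplitude $u$ from $0$ to $\theta$. Along a suitable random line, the potential becomes a polynomial $\Phi(u)$ of degree at most $d$.

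At amplitude $u$, about $Ke^{-u^2/2}$ classes are still compatible with the input. A Bessel-type inequality then bounds a high derivative of $\Phi$ by roughly $K^{-1/2}e^{u^2/4}|\Phi(u)|$. This bound is useless once the input identifies its class. We apply it only at the zeros of the $d$-th Hermite polynomial, which lie in $[-2\sqrt d,2\sqrt d]$. Extrapolating from them to $\theta$ costs $e^{\Psi/2}$ to leading order, which gives the threshold.

Appendix C deduces part 2 of the theorem. There, the parameters not covered by Proposition 2 are handled by standard information and counting arguments.

### 3.3 Critical order and bounds for the dataset size

**Corollary 1.** *Let $N^{\Omega(1)}\le K\le\exp(N^{o(1)})$, $P/\ln K\to p\in(0,\infty]$ and $s/\ln K\to\kappa\in(0,\infty)$. Define $\kappa_c(p)=2$ for $p\ge\frac12$. For $p<\frac12$ define it by*
$$p=\frac1{1+t-\ln t},\qquad \kappa_c=\frac{(1+t)^2}{t\,(1+t-\ln t)},\qquad 0<t<1 .$$
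*If $\kappa>\kappa_c(p)$, some Hebbian network has $m/m_*\to1$. If $\kappa<\kappa_c(p)$, every rule has $m/m_*\to0$. Moreover, $\kappa_c(p)>2$ for $p<\frac12$.*

*Proof.* By homogeneity and continuity, the boundary in Theorem 1 is $\Psi(p,\kappa)=1$, and $\Psi$ is strictly increasing in $\kappa$. Equation (2) gives the parametrization. For $p<\frac12$ we have $\Psi(p,2)<1$. ∎

| $p=P/\ln K$ | 0.178 | 0.294 | 0.456 | $\ge0.5$ |
|---|---|---|---|---|
| $\kappa_c(p)$ | 18.2 | 3.56 | 2.05 | 2 |

At $P=N$ a neuron can compute any function of the other neurons. Thus $s=2\ln K$ is the information-theoretic limit, and it is first reached at $P\sim\frac12\ln K$.

**Remark 2.** If $\tilde r=r$ and $Mr^2\to0$, the bounds in Lemma 1 below give $q\sim Mr^2$. In this regime the boundary of Corollary 1 reads $M\sim\kappa_c(p)\ln K/(Nr^4)$. The number of examples needed therefore decreases with the order, up to the plateau.

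For fixed $P$, Theorem 1 gives $K_c=s^{P-1+o(1)}$. When $r,\tilde r,M$ are also fixed, this recovers the familiar exponent $P-1$.

**Corollary 2.** *If $M=1$ or $P=o(\ln K)$, part 1 of Theorem 1 also holds for the Hebbian network on the class means $\hat y$. In these cases the rule of [1] attains the optimal threshold.*

*Proof.* For $M=1$ we have $y=\hat y$. In general Lemma 1 gives $s_{\hat y}\ge s/4$. Replacing $t$ by $t/8$ in Definition 5 shows that $\Psi(d,s)\le\Psi(d,s/4)+d\ln8$. For $P=o(\ln K)$, Proposition 1 therefore applies with $\varepsilon/2$. ∎

## 4 Conclusion and outlooks

For random archetypes, one parallel update and loads in the range (3), we have shown the following, to leading order in $\ln K$.

1. Generalization has an all-or-nothing threshold at $\ln K=\Psi(P-1,s)$.
2. No training algorithm improves on the threshold of Hebb's rule applied to posterior means.
3. Increasing the order lowers the signal required until $P\sim\frac12\ln K$, and brings no further gain afterwards.

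Two extensions remain open. One is exponential load, with $P$ proportional to $N$, where our restriction argument does not apply. The other is the optimal threshold for several updates, about which part 2 of the theorem makes no claim.

## Appendices

Throughout, $\ell=\ln K$, $N$ is large, and $C,c>0$ are absolute constants. Polynomials on the cube are identified with their multilinear extensions. For such a polynomial $F$, the mean $\mathbf EF$, the variance $\operatorname{Var}F$ and the $L^2$ norm $\|F\|$ refer to the uniform measure.

## A Proof of Proposition 1

**Lemma 1.** *The variables $y$ and $\hat y$ are symmetric, have unit variance and the same sign, and are sub-Gaussian with absolute constants. Moreover,*
$$|y|\le(1+Mr^2)|\hat y|,\qquad 1\le q(1+\rho)\le\min\{1+\rho,(1+Mr^2)^2\}\le4,\qquad m_*\ge c\sqrt q .$$

*Proof.* We have $\mathbb E\Sigma^2=M^2r^2(1+\rho)\ge M$ and $\mathbb E\xi\hat y=(1+\rho)^{-1/2}$. Hoeffding's inequality shows that $\hat y$ is sub-Gaussian. Cauchy–Schwarz gives $q\ge(\mathbb E\bar\xi\hat y)^2=1/(1+\rho)$.

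Subadditivity of $\tanh$ gives $|\bar\xi|\le\min\{1,r|\Sigma|\}$. Since $Mr^2(1+\rho)\le1+Mr^2$, the upper bounds on $|y|$ and $q$ follow. If $Mr^2\le1$, then $|y|\le2|\hat y|$. Otherwise $\rho\le1$ and $|y|\le\sqrt2$. So $y$ is sub-Gaussian, and Hölder's inequality gives $\mathbb E|y|\ge(\mathbb Ey^4)^{-1/2}\ge c$. ∎

**Choice of the order.** The hypothesis implies $s_\varphi\ge2\ell\to\infty$. Put
$$s'=(1-\varepsilon/2)s_\varphi,\qquad d=P'-1=\min\{P-1,\lfloor s'/4\rfloor,\lceil\ell\rceil\}.$$
Then
$$\Psi(d,s')\ge(1+\varepsilon/3)\ell.\tag{4}$$
If $d=\lceil\ell\rceil$, this follows from (2). Otherwise monotonicity and homogeneity give $\Psi(d,s')\ge(1-o(1))(1-\varepsilon/2)\Psi(P-1,s_\varphi)$, which suffices.

Let $e_j$ be the elementary symmetric polynomials. Up to a positive factor,
$$h_i=\sum_\mu\varphi_i^\mu E_\mu,\qquad E_\mu=e_d\big((\varphi_j^\mu x_j/\sqrt N)_{j\ne i}\big).$$

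**Crosstalk.** The patterns with $\mu\ne\nu$ are independent of $x$. Their total contribution has second moment at most $K\binom{N-1}{d}N^{-d}\le K/d!$.

**Signal.** Put $\beta=1-\varepsilon/8$ and $Y_j=\beta\varphi_j^\nu x_j/\sqrt N$ for $j\ne i$, and let $p_l=\sum_jY_j^l$. The sum $p_1$ has mean $\beta(1-1/N)\sqrt{s_\varphi}$ and variance at most one. Hence, with probability $1-o(1)$,
$$p_1\ge\sqrt{s'},\qquad p_2\le\beta,\qquad \max_j|Y_j|\le\delta:=N^{-1/2}\ln N .$$

Let $t_j$ be the minimizer for $\Psi(j,s')$ and set $\Lambda_j=(jt_j)^{-1/2}$. For $j\le d$ these numbers decrease, are at least $d^{-1/2}$, and satisfy $j\Lambda_j+\Lambda_j^{-1}=\sqrt{s'}$.

We claim that $e_j(Y)\ge\Lambda_je_{j-1}(Y)>0$ for $j\le d$. If this holds below $j$, then $e_{j-l}\le\Lambda_j^{1-l}e_{j-1}$. Also $|p_l|\le p_2\delta^{l-2}$ for $l\ge2$. Newton's identity gives
$$je_j=\sum_{l=1}^j(-1)^{l-1}p_le_{j-l}\ge e_{j-1}\Big(p_1-\frac{p_2}{\Lambda_j(1-\delta\sqrt d)}\Big)\ge e_{j-1}\big(\sqrt{s'}-\Lambda_j^{-1}\big)=j\Lambda_je_{j-1},$$
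since $\delta\sqrt d\to0$. This proves the claim. Consequently $E_\nu>0$ and $d!\,E_\nu^2\ge\prod_{j\le d}t_j^{-1}$.

Differentiating Definition 5 in its first argument gives
$$\Psi(d,s')=\int_0^d\ln(1/t_a)\,da,\qquad \ln(1/t_a)=\ln(s'/a)-2\ln(1+t_a).$$
We compare the integral with the sum over $a=1,\dots,d$. Stirling's bound handles the first term, and the second is monotone with total variation at most $\ln4$. With (4) we obtain
$$d!\,E_\nu^2\ge\frac{e^{\Psi(d,s')}}{4e\sqrt d}\ge K^{1+\varepsilon/4}.$$

**Conclusion.** Let $\tau=K^{-\varepsilon/16}$. By Chebyshev's inequality, outside an event of probability $o(1)$ we have $\sigma_i=\operatorname{sign}y_i^\nu$ whenever $|\varphi_i^\nu|\ge\tau$. By (1),
$$m_*-m\le2\sqrt q\,\big(o(1)+\mathbb E\,|y|\mathbf 1_{|\varphi|<\tau}\big).$$
For $\varphi=y$ the last expectation is at most $\tau$. For $\varphi=\hat y$ and $Mr^2\le\tau^{-1/2}$, it is at most $\tau+\sqrt\tau$ by Lemma 1. In the remaining case $\rho\le\sqrt\tau$, so $\xi\hat y\to1$ in probability and the expectation is again $o(1)$. Since $m_*\ge c\sqrt q$, the proof is complete. ∎

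## B Proof of Proposition 2

A restriction is a vector $\omega\in\{0,\pm1\}^N$. The polynomial $f_\omega$ is obtained by substituting the nonzero entries of $\omega$ and leaving the other variables free. In a *uniform $\lambda$-restriction* the entries are independent, equal to zero with probability $\lambda$, and otherwise uniform signs.

**Lemma 2 (Restriction).** *If $\deg f\le d$, $\delta\in(0,1)$ and $\omega$ is a uniform $\lambda$-restriction, then*
$$\mathbb P\big(\operatorname{Var}f_\omega>\delta\|f_\omega\|^2\big)\le C\,(d^6\lambda/\delta^2)^{1/4}.$$

This is proved in Appendix D.

**Lemma 3 (Extrapolation).** *Let $1\le k\le d\le s/4$. Let $u_1,\dots,u_d$ be the zeros of the $d$-th Hermite polynomial for the standard Gaussian weight. Then $|u_j|\le2\sqrt d$, and every real polynomial $\psi$ of degree at most $d-k$ satisfies*
$$s^k\max_{|u|\le\sqrt s}\psi(u)^2\le Cd\,(4d)^k\,e^{\Psi(d,s)}\max_j e^{-u_j^2/2}\psi(u_j)^2 .$$

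*Proof.* We use classical facts from [18]. The $u_j$ are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$. Hence $|u_j|\le2\sqrt d$.

Let $Z$ be standard Gaussian and let $c_j>0$ be the Gauss quadrature weights. The quadrature is exact up to degree $2d-1$, so $\mathbb E\psi(Z)^2=\sum_jc_j\psi(u_j)^2$. Its error is a positive multiple of a value of the $2d$-th derivative, so $\sum_jc_ju_j^{2l}\le\mathbb EZ^{2l}$ for every $l$. Therefore
$$\sum_jc_je^{u_j^2/2}\le e\sum_jc_je^{(1-\frac1{2d})u_j^2/2}\le e\sqrt{2d},$$
and so
$$\mathbb E\psi(Z)^2\le e\sqrt{2d}\,\max_je^{-u_j^2/2}\psi(u_j)^2 .$$

For the orthonormal Hermite polynomials $\mathsf H_j$ and $0<t<1$, Mehler's formula states that $\sum_jt^j\mathsf H_j(u)^2=(1-t^2)^{-1/2}e^{tu^2/(1+t)}$. Take $t=t_de^{-1/d}$. For $u^2\le s$ this gives
$$\sum_{j\le d-k}\mathsf H_j(u)^2\le C\sqrt d\;t_d^{\,k}\,e^{\Psi(d,s)}.$$
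Now expand $\psi$ in the $\mathsf H_j$, apply Cauchy–Schwarz, and use $st_d\le4d$. ∎

We turn to the proposition. Set
$$\gamma=\varepsilon/20,\qquad\lambda=\ell^{-18},\qquad k=\lceil\ell/\ln N\rceil .$$
The hypotheses, together with (2) and (3), give
$$d\le\ell/2,\qquad e^{\Psi(d,s)}\le K^{1-\varepsilon/2},\qquad \ell^{22}\theta/\sqrt N\to0,\qquad \ell^{45k}\le K^\gamma.\tag{5}$$
For the last bound, note that $k\ln\ell\le\ln\ell+\varepsilon\ell/1000$.

**Step 1: typical datasets.** We have $\ln N\le\ell/\varepsilon$. By Lemma 1, Bernstein's inequality and union bounds, with probability $1-o(1)$,
$$\max_{\mu,j}|v_j^\mu|\le\ell/\sqrt N,\qquad\max_\mu|v^\mu|^2\le1+N^{-1/4}.\tag{6}$$
With probability $1-o(1)$ we also have, for all $0\le l\le d$ and all real coefficients $c_T$,
$$\frac1K\sum_\mu\Big(\sum_{|T|=l}c_Tv_T^\mu\Big)^2\le\ell^4\,(N^{-l}+K^{-1})\sum_{|T|=l}c_T^2.\tag{7}$$

To prove (7) we use the matrix Chernoff bound [16, Theorem 1.1]. It states that independent positive semidefinite $D\times D$ matrices $Y_\mu$ with $\|Y_\mu\|\le R$ and $\|\sum\mathbb EY_\mu\|\le a$ satisfy $\mathbb P(\|\sum Y_\mu\|\ge t)\le D(ea/t)^{t/R}$ for $t\ge a$.

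For $l\ge1$, let $X_\mu=(v_T^\mu)_{|T|=l}$ and $Y_\mu=X_\mu X_\mu^{\top}\mathbf 1_{|v^\mu|^2\le2}$. Then $\|Y_\mu\|\le2^l/l!\le2$ and $\mathbb EY_\mu\preceq N^{-l}I$. The choice $t=e^2KN^{-l}+4d\ln N$ gives failure probability at most $N^{-d}$ for each $l$. Together with (6), this proves (7).

Fix a dataset satisfying (6) and (7), and a polynomial $f$ of degree at most $d$. After adding a small positive constant, we may assume that $f$ has no zero on the cube. All estimates below are uniform in the dataset and in $f$.

**Step 2: a random line.** Let $\nu$ be uniform and let $z$ be an independent uniform $\lambda$-restriction. Define
$$w_j=\mathbf 1_{z_j=0}\,v_j^\nu/\lambda,\qquad\Phi(u)=f(z+uw).$$
This is a random univariate polynomial of degree at most $d$.

Fix $u\in[-\theta,\theta]$ and put $b=uv^\nu$. By (5) and (6), $|b_j|\le\lambda$. Given $\nu$, we couple $z$ with a restriction $\omega$, independently over coordinates:
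$$(\omega_j,z_j)=\begin{cases}(\pm1,\pm1)&\text{with probability }(1-2\lambda\pm b_j)/2,\\ (0,\pm1)&\text{with probability }(\lambda\mp b_j)/2,\\ (0,0)&\text{with probability }\lambda .\end{cases}$$
The marginal law of $z$ is the correct one. Write $\mathcal R(b)$ for the law of $\omega$, and put $F=f_\omega$ and $\zeta=z+uw$.

On the fixed coordinates of $\omega$ we have $\zeta_j=\omega_j$ and $w_j=0$. On its free coordinates, given $(\nu,\omega)$, the pairs $(\zeta_j,w_j)$ are independent and
$$\mathbb E\zeta_j=0,\qquad|\zeta_j|\le1,\qquad\mathbb Ew_j=g_j^\nu:=\frac{v_j^\nu}{2\lambda},\qquad|w_j-g_j^\nu|=|g_j^\nu|.\tag{8}$$
The coupling depends on $u$, but the law of $\Phi$ does not. We may therefore take a union bound over statements about $\Phi$ obtained at different values of $u$.

**Step 3: values of $\Phi$.** The law $\mathcal R(b)$ can be sampled in two stages. First fix each coordinate, with probability $\frac12$, to a sign of mean $2b_j$. Then apply a uniform $4\lambda$-restriction to the rest. By Lemma 2, $\operatorname{Var}F\le\ell^{-2}\|F\|^2$ with probability $1-O(\ell^{-2})$.

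Let $x$ be a uniform completion of $\omega$. Given $\nu$, its coordinates are independent with mean $uv^\nu$. Given $(\nu,\omega)$, both $f(x)$ and $\Phi(u)$ have mean $\mathbf EF$ and variance at most $\operatorname{Var}F$, by (8). By Chebyshev's inequality, with probability $1-O(\ell^{-2})$,
$$\operatorname{sign}\Phi(u)=\operatorname{sign}f(x),\qquad0<\|F\|\le2|\Phi(u)|.\tag{9}$$

**Step 4: derivatives of $\Phi$.** For a vector $g$, write $\partial_g=\sum_{j\text{ free}}g_j\partial_j$. Put $\tilde w=w-g^\nu$. For $n\ge1$,
$$\Phi^{(n)}(u)=\sum_{l=0}^n\binom nl\big(\partial_{\tilde w}^{\,n-l}\partial_{g^\nu}^{\,l}F\big)(\zeta).$$
A multilinear $G$ of degree at most $d$ satisfies
$$\partial_{\tilde w}^{\,a}G(\zeta)=\sum_S\hat G(S)\;a!\sum_{T\subseteq S,\,|T|=a}\tilde w_T\,\zeta_{S\setminus T}.$$
Every product in the term indexed by $S$ has exactly one centred factor for each $j\in S$. Terms with different $S$ are therefore orthogonal given $(\nu,\omega)$. By (6) and (8), the conditional $L^2$ norm of the sum is at most $\alpha^a\|G\|$, where $\alpha=d\ell/(2\lambda\sqrt N)$. Thus
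$$\mathbb E\big[\Phi^{(n)}(u)^2\mid\nu,\omega\big]\le B_n(\nu,\omega)^2,\qquad B_n(\mu,\omega):=\sum_{l=0}^n\binom nl\alpha^{n-l}\|\partial_{g^\mu}^{\,l}F\|.\tag{10}$$

Next, $\partial_g^{\,l}F=l!\sum_{|T|=l}g_T\,\partial_TF$ and $\sum_{|T|=l}\|\partial_TF\|^2\le\binom dl\|F\|^2$. Applying (7) at each point of the free subcube gives
$$\Big(\frac1K\sum_\mu\|\partial_{g^\mu}^{\,l}F\|^2\Big)^{1/2}\le\ell^2\Big(\frac d{2\lambda}\Big)^l\big(N^{-l/2}+K^{-1/2}\big)\|F\|.$$
Since $\ell^2(d\ell/\lambda)^n\le\ell^{22n}$, Minkowski's inequality yields, for *every* $\omega$,
$$\Big(\frac1K\sum_\mu B_n(\mu,\omega)^2\Big)^{1/2}\le\ell^{22n}\big(N^{-n/2}+K^{-1/2}\big)\|F\|.\tag{11}$$

At $u=0$ the restriction $\omega$ is independent of $\nu$. For $n<k$ we have $N^n\le K$. So (10), (11) and (5) give
$$\mathbb E\Big[\sum_{n=1}^{k-1}\theta^n|\Phi^{(n)}(0)|\ \Big|\ \omega\Big]\le2\sum_{n\ge1}\big(\ell^{22}\theta/\sqrt N\big)^n\|F\|=o(1)\|F\|.$$
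By Markov's inequality and (9), with probability $1-o(1)$,
$$\sum_{n=1}^{k-1}\theta^n|\Phi^{(n)}(0)|\le\tfrac16|\Phi(0)|.\tag{12}$$

**Step 5: change of measure.** Let $|u|\le2\sqrt d$, so that $|u|\le\theta$ and $u^2\le2\ell$. The density of $\mathcal R(b)$ with respect to $\mathcal R(0)$ is
$$L=\prod_j\Big(1+\frac{b_j\omega_j}{1-2\lambda}\Big).$$
Under $\mathcal R(b)$, the logarithm of the $j$-th factor has mean $b_j^2/(2-4\lambda)+O(|b_j|^3)$ and range at most $3|b_j|$. By (6), $\mathbb E\ln L\le u^2/2+o(\ell)$ and $|b|^2\le3\ell$. Hoeffding's inequality gives
$$\mathbb P\big(L>e^{u^2/2}K^{2\gamma}\big)\le K^{-\gamma^2/14}.\tag{13}$$

Consider the event
$$B_k(\nu,\omega)^2>4\,\ell^{44k}K^{-1+3\gamma}e^{u^2/2}\|F\|^2 .$$
If $\omega$ had law $\mathcal R(0)$ and were independent of $\nu$, this event would have probability at most $K^{-3\gamma}e^{-u^2/2}$, by (11) and $N^k\ge K$. By (13), its actual probability is at most $K^{-\gamma}+K^{-\gamma^2/14}$.

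Outside this event, apply Markov's inequality to (10) with a factor $K^\gamma$, and then use (9) and (5). With probability $1-O(\ell^{-2})$,
$$\Phi^{(k)}(u)^2\le K^{-1+5\gamma}\,e^{u^2/2}\,\Phi(u)^2.\tag{14}$$

**Step 6: extrapolation.** Since $d\le\ell$, with probability $1-o(1)$ the bound (14) holds at all of $u_1,\dots,u_d$. Let $\Phi^*=\max_{|u|\le\theta}|\Phi(u)|$. If $k\le d$, Lemma 3 and (5) give
$$\theta^{2k}\max_{|u|\le\theta}\Phi^{(k)}(u)^2\le Cd(4d)^ke^{\Psi(d,s)}K^{-1+5\gamma}(\Phi^*)^2\le K^{-\varepsilon/2+6\gamma}(\Phi^*)^2=K^{-\varepsilon/5}(\Phi^*)^2 .$$
If $k>d$, the left side is zero.

Taylor's theorem and (12) now give $|\Phi(u)-\Phi(0)|\le\Phi^*/3$ on $[-\theta,\theta]$. Hence $|\Phi(0)|\ge2\Phi^*/3>0$, and $\Phi(\theta)$ has the sign of $\Phi(0)$. This happens with probability $1-o(1)$.

Finally, apply (9) at $u=0$ and at $u=\theta$. The average in Proposition 2 is at most
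$$2\,\mathbb P\big(\operatorname{sign}\Phi(\theta)\ne\operatorname{sign}\Phi(0)\big)+O(\ell^{-2})=o(1).\qquad∎$$

## C Proof of Theorem 1, part 2

By (1) and $m_*\ge c\sqrt q$, it suffices to show that $\mathbb E[y_i^\nu\sigma_i]=o(1)$, uniformly in $i$ and in the rule. Put $d=P-1$ and $\gamma=\varepsilon/20$. Passing to subsequences, we may assume that one of the following three cases holds for all $N$.

**Case 1: $\ell\ge(1+\varepsilon)s/2$.** Let $L_\mu=\prod_{j\ne i}(1+\theta v_j^\mu x_j)$. Given $\eta$ and $(x_j)_{j\ne i}$, the class has posterior law $\pi_\mu=L_\mu/\sum_{\mu'}L_{\mu'}$. The vector $\pi$ is independent of $(y_i^\mu)_\mu$, so
$$|\mathbb E\,y_i^\nu\sigma_i|\le\mathbb E\Big|\sum_\mu\pi_\mu y_i^\mu\Big|\le\Big(\mathbb E\sum_\mu\pi_\mu^2\Big)^{1/2}=(\mathbb E\pi_\nu)^{1/2}.$$

Given $\eta$, the density of $(x_j)_{j\ne i}$ with respect to the uniform law is $K^{-1}\sum_\mu L_\mu$. Hence $\sum_\mu L_\mu\ge K^{1-\gamma}$ with probability at least $1-K^{-\gamma}$.

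The proof of (6) uses only (3), and here $\theta^2\le2\ell$. The computation leading to (13), with $\lambda=0$, then gives $L_\nu\le e^{s/2}K^{2\gamma}$ with probability $1-o(1)$. Thus $\pi_\nu\le K^{-\varepsilon/2+3\gamma}$ with probability $1-o(1)$, and $\mathbb E\pi_\nu\to0$.

Outside Case 1 we have $\Psi(d,s)<s/2$. This forces $4d<s$, and then $2d\le\ell$ by (2).

**Case 2: $4d<s$ and $s>N^{1-\varepsilon/4}$.** By (2) and (3), $\Psi(d,s)\ge(1-\varepsilon/3)\,d\ln N$. The space of potentials therefore has dimension $D\le N^d\le K^{1-\varepsilon/4}$.

Draw one test example from each class and delete its $i$-th coordinate. By Sauer's lemma, the potentials realize at most $(K+1)^D$ sign patterns on these $K$ points. The points are independent of the variables $y_i^\mu$, which are independent, centred and sub-Gaussian. The maximal inequality for sub-Gaussian sums gives
$$|\mathbb E\,y_i^\nu\sigma_i|\le C\sqrt{D\ln(K+1)/K}=o(1).$$

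**Case 3: $4d<s\le N^{1-\varepsilon/4}$.** On the event of Proposition 2, Cauchy–Schwarz gives
$$\Big|\frac1K\sum_\mu y_i^\mu\,\mathbb E_{\theta v^\mu}\operatorname{sign}h_i\Big|\le\Big|\frac1K\sum_\mu y_i^\mu\Big|+o(1)\Big(\frac1K\sum_\mu(y_i^\mu)^2\Big)^{1/2}.$$
The right side has expectation $o(1)$. The complementary event contributes $o(1)$, again by Cauchy–Schwarz. ∎

## D Proof of Lemma 2

The starting point is the Gotsman–Linial bound of [14]. As that work is a preprint, we include a proof, for which we claim no originality.

**Lemma 4 ([14]).** *If $p$ has degree at most $D$ on $\{\pm1\}^n$, then at most a fraction $8D/\sqrt n$ of the edges join $\{p>0\}$ to its complement.*

*Proof.* We may assume $D\le\sqrt n$ and, after subtracting a small constant, that $p$ has no zero. Use the counting inner product. Let $V_k=\{\sqrt{|p|}\,g:\deg g\le k\}$, and let $\Pi_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$, which has rank $\binom nk$. Put $A=\sum_k(k-n/2)\Pi_k$. Then $\sum_{x,x'}A_{xx'}^2=W:=2^nn/4$.

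Multiplication $Z_j$ by the $j$-th coordinate satisfies $\Pi_kZ_j\Pi_l=0$ for $|k-l|>1$. With the unitary $U=\sum_k\mathrm i^k\Pi_k$ we have $2\mathrm i[A,Z_j]=UZ_jU^*-U^*Z_jU$, so $\|[A,Z_j]\|\le1$. Bounding the norm of a row gives
$$\sum_{x':\,x'_j\ne x_j}A_{xx'}^2\le\tfrac14\quad\text{for all }x,j.\tag{15}$$
Let $W_0,W_1,W_2$ be the sums of $A_{xx'}^2$ over ordered pairs at distance $0$, $1$ and at least $2$. Summing (15) gives $W_1+2W_2\le W=W_0+W_1+W_2$. Thus $W_2\le W_0$.

Let $H$ be multiplication by $x_1\cdots x_n\operatorname{sign}p(x)$. The full parity is orthogonal to all polynomials of lower degree, so $\Pi_kH\Pi_l=0$ for $k+l<n-D$.

Give $(k,l)$ probability $2^{-n}\|\Pi_kH\Pi_l\|_{HS}^2$. Both marginals are binomial with parameters $(n,\frac12)$. The variables $a=k-n/2+D$ and $b=n/2-l$ satisfy $a\ge b$, and $a$ has the law of $b+D$. Since $(a-b)^2\le2(a|a|-b|b|)$,
$$\mathbb E(k+l-n)^2+D^2=\mathbb E(a-b)^2\le4D\,\mathbb E|b|+2D^2\le2D\sqrt n+2D^2 .$$
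Hence $\|AH+HA\|_{HS}^2\le3D\sqrt n\,2^n$.

It follows that the pairs with $H_x=H_{x'}$ carry total weight $Q\le\frac34D\sqrt n\,2^n$. They include the diagonal and the cut edges. As $W_2\le W_0$, the uncut edges carry weight at least $W-2Q$. By (15), each ordered edge carries at most $\frac14$. The fraction of cut edges is therefore at most $2Q/W\le6D/\sqrt n$. ∎

**Small subcubes.** Let $g$ have degree at most $d$ on $\{\pm1\}^n$. Write $\mathbf E_S$ and $\operatorname{Var}_S$ for the mean and variance over the coordinates in $S$. Let $L,t$ be positive integers with $Lt\le n/2$. We claim that, for a uniform set $S$ of size $t$ and a uniform point,
$$\mathbb P\big(\operatorname{Var}_Sg>\delta\,\mathbf E_Sg^2\big)\le\frac d{\delta L}+\frac{CLtd}{\sqrt n}.\tag{16}$$

Choose uniformly disjoint sets $S_1,\dots,S_L$ of size $t$, with union $U$. The polynomials $p_l=\operatorname{Var}_{S_l}g-\delta\,\mathbf E_{S_l}g^2$ have degree at most $2d$. A monomial of $g$ meets at most $d$ of the sets, so
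$$\sum_l\mathbf E_U\operatorname{Var}_{S_l}g\le d\,\mathbf E_Ug^2 .$$
At most $d/\delta$ indices can thus have $\mathbf E_Up_l>0$. By symmetry, $\mathbb P(\mathbf E_Up_1>0)\le d/(\delta L)$.

Now pass from $p_1$ to $\mathbf E_Up_1$ by averaging over one uniformly chosen new coordinate at a time. A positive value stays positive unless the corresponding edge is cut. At each step the degree is at most $2d$ and at least $n/2$ variables remain. By Lemma 4, each step loses probability at most $Cd/\sqrt n$. This proves (16).

**Large subcubes.** We may assume that $1/\lambda$ is an integer. Indeed, a uniform $\lambda$-restriction can be realized as a first restriction followed by a uniform $1/\lfloor1/\lambda\rfloor$-restriction. We may also assume that $d^6\lambda/\delta^2\le1/256$.

Let $t=C_0d^2$, with $C_0$ a large integer constant, and let $n=t/\lambda$. Choose independently a uniform map $\pi:[N]\to[n]$, a uniform $x\in\{\pm1\}^N$ and a uniform $S\subset[n]$ of size $t$. Put
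$$g(z)=f\big((x_jz_{\pi(j)})_j\big).$$
Fixing $x_j$ whenever $\pi(j)\notin S$ gives a uniform $\lambda$-restriction $\omega$. Let $F=f_\omega$. The law of $x$ is invariant under sign changes, so (16) holds at $z=(1,\dots,1)$ after averaging over $x$.

Condition on $\omega$ and $S$. For a function $G$ of the free variables, let $\langle G\rangle$ be the average of $G((x_jz_{\pi(j)})_j)$ over $z\in\{\pm1\}^S$. If $\tau$ is the mean of $t$ independent uniform signs, Fourier expansion gives
$$\mathbb E\langle G\rangle=\mathbf EG,\qquad\mathbb E\langle G\rangle^2=\mathbb E\sum_T\tau^{|T|}\hat G(T)^2 .$$
Take $G=F-\mathbf EF$. Then $\mathbb E\langle G\rangle^2\le\|G\|^2/t$.

We use two forms of hypercontractivity [17]. For any function $R$ and $0\le a\le1$, we have $\sum_Ta^{|T|}\hat R(T)^2\le\|R\|_{1+a}^2$. For $\deg G\le d$ and $p\ge2$, we have $\|G\|_p\le(p-1)^{d/2}\|G\|$. With $R=G^2$ they give
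$$\mathbb E\langle G^2\rangle^2\le\mathbb E(1+2|\tau|)^{2d}\,\|G\|^4\le\mathbb Ee^{4d|\tau|}\,\|G\|^4\le1.01\,\|G\|^4 .$$
The last inequality holds for large $C_0$, because $d\tau$ is sub-Gaussian with variance parameter $1/C_0$.

By the inequalities of Chebyshev and Markov, with conditional probability at least $\frac12$,
$$\operatorname{Var}_Sg=\langle G^2\rangle-\langle G\rangle^2\ge\tfrac14\operatorname{Var}F,\qquad\mathbf E_Sg^2=\langle F^2\rangle\le4\|F\|^2 .$$
Applying (16) with $\delta/16$, we obtain, for every positive integer $L\le1/(2\lambda)$,
$$\mathbb P\big(\operatorname{Var}F>\delta\|F\|^2\big)\le C\Big(\frac d{\delta L}+Ld^2\sqrt\lambda\Big).$$
The choice $L=\lceil(\delta d\sqrt\lambda)^{-1/2}\rceil$ is admissible and gives the stated bound. ∎
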